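# A Sharp Momentum Factor in the Error Floor of Federated Sharpness-Aware Minimization at Effective Learning Rates up to 1/L

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedASAM, introduced by Li et al., combines weighted sharpness-aware minimization (SAM) on the clients with momentum $\gamma$ on the server. Its published convergence bound omits the perturbation radius and cannot hold as stated. This paper proves a replacement whose error floor has the best possible dependence on momentum. We assume an $L$-smooth, possibly nonconvex global loss, $L_b$-smooth mini-batch losses, unbiased gradients with bounded second moments, and at least two fully participating clients. For every $\gamma$ and every effective learning rate $\eta\le1/L$, the squared bias from SAM and client drift is multiplied by an explicit factor $\Phi(\gamma,\eta L)$. This factor equals one exactly when $\eta L\le(1-\gamma)/(1+\gamma)$, and it equals $1/(1-\gamma)$ at $\eta=1/L$. Three-dimensional instances with $L_b\gg L$ show that no smaller factor is valid for either source of bias. If the mini-batch Hessians are also Lipschitz, then under momentum-independent learning-rate conditions the amplified SAM term drops from second to fourth order in the radius, apart from drift terms. For one noise-free local step and $L_b=L$, this refinement is tight up to an absolute constant.**

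***Index Terms*—Federated learning, sharpness-aware minimization, server momentum, nonconvex optimization, error floor.**

## I. Introduction

Federated learning lets several factories train one fault detection model without pooling their data. To make such a model transfer to unseen working conditions, Li et al. [1] proposed FedASAM. Each client mixes its ordinary gradient with a gradient taken at a perturbed point, and the server aggregates the resulting updates with momentum.

The convergence theorem in [1] leaves two problems. Firstly, its bound contains neither the perturbation radius $\phi$ nor the sharpness weight $\beta$. A fixed radius biases the updates, so a correct bound must contain an error floor. Secondly, its learning-rate condition becomes more restrictive as the momentum approaches one. The theorem therefore does not tell us what momentum does to this floor at ordinary learning rates.

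Against this background, we analyze the unmodified algorithm. Write $\eta=\eta_g\eta_lE$ for the product of the global learning rate, the local learning rate and the number of local steps. Let $L$ and $L_b$ be the smoothness constants of the global and mini-batch losses, and put $\lambda=\beta/(1-\beta)$. For $K\ge2$ fully participating clients whose stochastic gradients are unbiased with bounded second moments, we obtain the following results.

1) We prove a nonconvex convergence bound for all $\gamma\in[0,1)$ and $\eta L\le1$. Its noise coefficient is bounded uniformly in $\gamma$, and its floor is the squared bias times a closed-form factor $\Phi$. For small local learning rates, bounded client dissimilarity can replace the second-moment bound.

2) We show that $\Phi$ is the smallest valid function of $(\gamma,\eta L)$, both for SAM bias and for client drift alone. The examples have large $L_b/L$.

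3) For $M$-Lipschitz mini-batch Hessians, $\eta L\le1/2$ and $\eta\lambda\phi M\le1/4$, we prove that the leading SAM term $\lambda^2L_b^2\phi^2$ is not amplified, whatever the momentum.

4) For $E=1$, $L_b=L$, exact gradients and $\eta L\le\min\{1/2,1/(4\lambda)\}$, we determine the worst-case floor under Lipschitz Hessians up to an absolute constant.

## II. Related Works

### A. Sharpness-Aware Minimization

Foret et al. introduced SAM [2]. The weighted gradient combination used by FedASAM appears in Zhao et al. [3] and Yue et al. [4]. Si and Yun proved a floor of $L^2\phi^2$ for deterministic SAM and showed that this order is unavoidable [5]. Adly and Le gave floors that are attained on a quadratic [6]. The view of SAM as an implicit gradient-norm penalty, which we use in Theorem 3, is developed in [3] and [7].

In the federated setting, Qu et al. obtained convergence with a radius that shrinks with the horizon [8]. Yuan et al. gave a fixed-radius bound with a residual term [9]. However, these results do not determine how server momentum changes the floor.

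### B. Momentum in Federated Learning

Hsu et al. [10] added server momentum to FedAvg [11]. The analysis closest to that of [1] is by Sun et al. [12]. It assumes bounded dissimilarity and does not include SAM. Its learning-rate condition implies $\eta L\le(1-\gamma)/(1+\gamma)$, as shown in Section IV-A. Cheng et al. removed heterogeneity assumptions by putting momentum inside the local steps, which gives a different algorithm [13]. The rate $O(1/\sqrt{KET})$ is known from these works, and we do not claim it as new.

### C. Momentum With Inexact Gradients

Without momentum, Ajalloeian and Stich bounded the floor of biased SGD by the squared bias [14]. For unbiased gradients, noise terms and learning-rate ranges that do not deteriorate with momentum are known [15], [16]. Our Lyapunov function has a gradient–velocity cross term, a device used by Gadat et al. [17]. Mai and Johansson analyzed momentum on weakly convex losses [18], and weak convexity also underlies Theorem 3.

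The closest work on amplification is by Gürbüzbalaban [19]. It computes the worst-case gain of momentum methods under gradient errors on strongly convex quadratics, and bounds the gain on strongly convex functions. Our lower bounds borrow its idea of forcing at a resonant frequency. They also use polygonal orbits, as in Goujaud et al. [20]; see [21] for the subsequent convergence theory with exact gradients. To our knowledge, the sharp gain over nonconvex losses and its realization by actual SAM steps or local steps are new.

## III. Proposed Analysis

### A. Preliminaries

*Definition 1:* There are $K\ge2$ clients. Client $i$ has mini-batch loss $f_i(\theta;\xi)$ and expected loss $f_i(\theta)=\mathbb E_\xi f_i(\theta;\xi)$. The global loss $F=\frac1K\sum_if_i$ has a finite infimum $F^*$. The initial point $\theta^0$ is deterministic, and $F(\theta^0)-F^*\le D$.

### B. Problem Formulation

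*Definition 2:* Fix the hyperparameters and a class of instances, in any dimension, with given problem constants. Its *error floor* is

$$\limsup_{T\to\infty}\ \sup_{\text{instances}}\ \min_{0\le t<T}\mathbb E\|\nabla F(\theta^t)\|^2 .$$

Our lower bounds concern this minimum over $t$. Our upper bounds hold for the larger quantity

$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|^2 .$$

### C. FedASAM Algorithm

*1) Client Side:* Let $\phi\ge0$, $\beta\in[0,1)$ and $\lambda=\beta/(1-\beta)$. In round $t$, every client starts from $\theta^t_{i,0}=\theta^t$. For $e=0,\dots,E-1$ it computes

$$
\begin{aligned}
g^t_{i,e}&=\nabla f_i(\theta^t_{i,e};\xi^t_{i,e}),\qquad u^t_{i,e}=g^t_{i,e}/\|g^t_{i,e}\|,\\
\tilde g^t_{i,e}&=\nabla f_i(\theta^t_{i,e}+\phi u^t_{i,e};\xi^t_{i,e}),\\
\theta^t_{i,e+1}&=\theta^t_{i,e}-\eta_l\big[g^t_{i,e}+\lambda(\tilde g^t_{i,e}-g^t_{i,e})\big].
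\end{aligned}\tag{1}
$$

We set $u^t_{i,e}=0$ when $g^t_{i,e}=0$.

*2) Server Side:* With $\Delta^t=\frac1K\sum_i(\theta^t-\theta^t_{i,E})$, $m^0=0$ and $\gamma\in[0,1)$, the server sets

$$m^{t+1}=\gamma m^t+(1-\gamma)\Delta^t,\qquad\theta^{t+1}=\theta^t-\eta_gm^{t+1}.\tag{2}$$

These are the updates (7) and (8) of [1].

### D. Theoretical Analysis

*Assumption 1 (Smoothness):* $\nabla F$ is $L$-Lipschitz, and every $\nabla f_i(\cdot;\xi)$ is $L_b$-Lipschitz.

*Assumption 2 (Unbiased Gradients):* Mini-batches are drawn independently across clients, steps and rounds, and $\mathbb E_\xi\nabla f_i(\theta;\xi)=\nabla f_i(\theta)$.

*Assumption 3 (Bounded Moments):* At every point $\theta=\theta^t_{i,e}$ with $e<E$,

$$\mathbb E_\xi\|\nabla f_i(\theta;\xi)-\nabla f_i(\theta)\|^2\le\Gamma,\qquad\mathbb E_\xi\|\nabla f_i(\theta;\xi)\|^2\le\Omega .$$

Assumption 1 of [1] mentions only $F$. We add $L_b$ because (1) evaluates one mini-batch at two points, and Theorem 2 shows that $L_b$ governs the floor. Define

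$$\kappa=\eta L,\qquad r=\frac{1+\gamma}{1-\gamma},\qquad\Gamma'=\frac{\Gamma}{(K-1)E},$$

$$\delta=\tfrac12\eta_l(E-1)\big(\sqrt\Omega+\lambda L_b\phi\big),\qquad B=L_b(\lambda\phi+\delta).$$

Here $\delta$ bounds the mean distance of the local models from the global model, and $B$ bounds the bias of the averaged direction. The momentum factor is

$$\Phi(\gamma,\kappa)=\begin{cases}1,&0<\kappa\le1/r,\\[1mm]\dfrac{(r^2-1)\kappa^2}{2r\kappa-1-\kappa^2},&1/r<\kappa\le1.\end{cases}\tag{3}$$

In the second case $1/\Phi=1-(r-1/\kappa)^2/(r^2-1)\in(0,1)$, and

$$\frac{\kappa}{1-\gamma}\le\Phi\le r\kappa.\tag{4}$$

The left inequality follows from $1+\kappa^2\ge2\kappa$. The right one is equivalent to $(r\kappa-1)(\kappa-r)\le0$.

**Theorem 1 (Convergence):** Under Assumptions 1–3, if $\eta_g\eta_lEL\le1$, then for every $\gamma\in[0,1)$ and $T\ge1$,

$$\mathcal G_T\le\Phi(\gamma,\kappa)\Big(\frac{2D}{\eta T}+B^2\Big)+(1+\gamma)\kappa\Gamma'.\tag{5}$$

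**Corollary 1 (Bounded Dissimilarity):** In Theorem 1, replace the bound involving $\Omega$ by $\frac1K\sum_i\|\nabla f_i-\nabla F\|^2\le\zeta^2$. Suppose $\chi:=\sqrt\Phi\,\eta_lL_b(E-1)\le1/2$. Then (5) holds with its right side divided by $(1-\chi)^2$ and with $B$ replaced by

$$B_\zeta=L_b\Big[\lambda\phi+\eta_l(E-1)(\zeta+\lambda L_b\phi)+\eta_l\sqrt{2(E-1)\Gamma}\Big].$$

Both statements are proved in Appendix A. The next result shows that the term $\Phi B^2$ cannot be reduced by any constant factor.

**Theorem 2 (Sharpness):** Fix $\gamma\in[0,1)$, $\beta\in(0,1)$, $E\ge1$, $\varepsilon\in(0,1)$, and $L,\eta>0$ with $\eta L\le1$. There are learning rates with $\eta_g\eta_lE=\eta$ and a two-client instance on $\mathbb R^3$, satisfying Assumptions 1–3 with $\Gamma=0$ and some $L_b,\Omega$, such that

$$\inf_{t\ge0}\|\nabla F(\theta^t)\|^2\ge(1-\varepsilon)\,\Phi(\gamma,\kappa)B^2>0 .$$

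This can be arranged in each of the following ways:

(a) with any prescribed $\phi>0$ and with $\delta\le\varepsilon\lambda\phi$, so that the bias comes from SAM;

(b) if $E\ge2$, with $\phi=0$, so that the bias comes from client drift.

The proof is in Appendix B. Its instances have large $L_b/L$ and client Hessians that change from one round to the next. Limiting this change gives a better bound.

*Assumption 4 (Lipschitz Hessians):* Every $f_i(\cdot;\xi)$ is twice differentiable, with an $M$-Lipschitz Hessian in operator norm.

**Theorem 3 (No Leading-Order Amplification of the SAM Term):** Under Assumptions 1–4, suppose $1/r\le\kappa\le1/2$ and $\eta\lambda\phi M\le1/4$. Put $B_2=\frac12\lambda M\phi^2+(L_b+\lambda\phi M)\delta$. Then

$$\mathcal G_T\le\frac{2r\kappa(D+\lambda\phi\sqrt\Omega)}{\eta T}+(1+\gamma)\kappa\Gamma'+B^2+4(r\kappa-1)\Big(B_2^2+\frac{\lambda\phi L_b\delta}{\eta}\Big).\tag{6}$$

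For $\kappa\le1/r$, Theorem 1 already has no amplification. When $E=1$, or in the limit $\eta_l\to0$ at fixed $\eta$, the last two terms of (6) become

$$\lambda^2L_b^2\phi^2+(r\kappa-1)\lambda^2M^2\phi^4 .$$

The final theorem shows that both terms are needed.

**Theorem 4 (Lower Bounds With One Smoothness Constant):** Let $E=1$, $\Gamma=0$, $L_b=L$, $\kappa\le1$ and $\lambda,\phi,M>0$.

(a) For each $\varepsilon\in(0,1)$, there are two quadratic clients on $\mathbb R$ with $\|\nabla F(\theta^t)\|=(1-\varepsilon)\lambda L\phi$ for all $t$.

(b) There are $D$ and $\Omega$ such that, for every $T$, some instance satisfying Assumptions 1–4 has

$$\min_{t<T}\|\nabla F(\theta^t)\|^2\ge c\,\lambda^2\phi^2\big(L^2+r\kappa\min\{L,M\phi\}^2\big).$$

Here $c>0$ is absolute. The instance has at most three clients and dimension at most $T+4$.

Theorems 3 and 4 are proved in Appendices C and D.

**Corollary 2:** In the setting of Theorem 4, let $\kappa\le\min\{1/2,1/(4\lambda)\}$. For sufficiently large $D$ and $\Omega$, the error floor under Assumptions 1–4, over all $K\ge2$, is within absolute constant factors of

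$$\lambda^2\phi^2\Big(L^2+\frac{\eta L}{1-\gamma}\min\{L,M\phi\}^2\Big).$$

*Proof:* Theorem 4 gives the lower bound. If $M\phi\ge L$ or $r\kappa\le1$, use Theorem 1 and (4). Otherwise $\eta\lambda\phi M\le\lambda\kappa\le1/4$, and Theorem 3 applies. ∎

## IV. Comparative Study

### A. Comparison With Earlier Bounds

Theorem 1 of [1] asserts the bound $2D/(\eta T)+\Pi$, where

$$\Pi=\frac{\eta_l\Gamma}{K}+\eta_l^2L^2E\Omega+\frac{L\eta_g\eta_l\Gamma}{K}+\frac{\eta_g^2\eta_lL^2\gamma^2\Gamma}{K(1-\gamma^2)^2}.$$

Its learning-rate condition contains a constant $C$. The condition implies $\kappa\le1/2$ and, for fixed $C>0$, $\kappa=O(1-\gamma)$. Theorem 1 above allows $\kappa\le1$ for every $\gamma$. It also replaces the three noise terms by the single term $(1+\gamma)L\eta_g\eta_l\Gamma/(K-1)$.

Our bias term is larger than that of $\Pi$ in two respects. Both changes are forced, even when $L_b=L$.

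*1) The radius must appear:* In Theorem 4(a), the gradient does not depend on $\eta_l$ or $T$. The asserted bound tends to zero if we let $T\to\infty$ and then $\eta_l\to0$.

*2) The drift term must be quadratic in $E$:* Take $\phi=0$, $\theta^0=0$, $G>0$, $a=\eta_lL<1$ and two noise-free clients with

$$f_1'(x)=G+Lx,\qquad f_2'(x)=-G\,\frac{1-(1-a)^E}{aE}.$$

Their updates cancel, so $\theta^t=0$ for all $t$, and Assumption 3 holds with $\Omega=G^2$. As $a\to0$, $F'(0)^2\sim a^2(E-1)^2\Omega/16$. This exceeds $a^2E\Omega$ when $E\ge18$.

For one stage of heavy-ball momentum, the full-participation theorem of Sun et al. [12] requires $\eta_lE\le1/(1+y+\mu^2y^2)$, where $y=L\eta_g$ and $\mu=\gamma/(1-\gamma)$. Since $1+\mu^2y^2\ge2\mu y$, this forces $\kappa\le1/(1+2\mu)=1/r$. That theorem therefore stays inside the region where $\Phi=1$.

### B. Hyperparameter Analyses

Table I is computed from (3).

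TABLE I
The Momentum Factor $\Phi(\gamma,\kappa)$

| $\gamma$ | $1/r$ | $\kappa=0.01$ | $\kappa=0.1$ | $\kappa=0.5$ | $\kappa=1$ |
|---|---|---|---|---|---|
| 0.1 | 0.818 | 1 | 1 | 1 | 1.11 |
| 0.5 | 0.333 | 1 | 1 | 1.14 | 2 |
| 0.9 | 0.053 | 1 | 1.29 | 5.07 | 10 |
| 0.99 | 0.005 | 1.33 | 10.2 | 50.1 | 100 |

*1) Radius $\phi$ and Weight $\beta$:* These enter Theorem 1 only through $\lambda\phi$. Theorem 3 separates them. At fixed $\lambda\phi$, a smaller radius with a larger weight reduces the amplified term $\lambda^2M^2\phi^4$.

*2) Server Momentum $\gamma$:* By Theorem 2(b), momentum never lowers the worst-case ratio of the drift floor to $B^2$. The value $\gamma=0.1$ used in [1] raises this ratio by a factor of at most $10/9$ for $\kappa\le1$, whereas $\gamma=0.9$ can raise it tenfold.

## V. Conclusion

For effective learning rates up to $1/L$, this paper determines the sharp factor by which server momentum multiplies the squared bias of FedASAM on smooth nonconvex losses. With Lipschitz Hessians and the conditions of Theorem 3, the leading SAM term escapes this factor. We have not determined the exact constant for $L_b=L$ when $\kappa>1/r$, or the exact constant when SAM bias and drift have comparable size. The range $\kappa>1$ is not treated.

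## Appendix A: Proofs of Theorem 1 and Corollary 1

Multiplying all losses by $\eta$ and dividing $\eta_l$ by $\eta$ leaves the iterates unchanged. It multiplies both sides of each bound on squared gradients by $\eta^2$. **In all appendices we therefore take $\eta=1$ and $L=\kappa$.**

Let $\mathbb E_t$ denote expectation conditional on the rounds before $t$. Put $\nabla_t=\nabla F(\theta^t)$ and

$$p_t=\eta_g\Delta^t=\frac1{KE}\sum_{i,e}\big[g^t_{i,e}+\lambda(\tilde g^t_{i,e}-g^t_{i,e})\big],$$

$$b_t=\mathbb E_tp_t-\nabla_t,\qquad\sigma_t^2=\mathbb E_t\|p_t-\mathbb E_tp_t\|^2 .$$

**Lemma 1:** $\|b_t\|\le B$, and for every $s\in[0,1]$,

$$\|b_t\|^2+s\sigma_t^2\le B^2+s\Gamma'.$$

*Proof:* For client-indexed random vectors, write $|Z|_t=(\frac1K\sum_i\mathbb E_t\|Z_i\|^2)^{1/2}$. Let $X_e=|\theta^t_{\cdot,e}-\theta^t|_t$. Since $\|\tilde g^t_{i,e}-g^t_{i,e}\|\le L_b\phi$, Minkowski's inequality gives $X_e\le\eta_le(\sqrt\Omega+\lambda L_b\phi)$. Hence

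$$\frac1E\sum_{e<E}X_e\le\delta.\tag{7}$$

Decompose $p_t-\nabla_t=\frac1K\sum_i(n_i+y_i)$, where

$$
\begin{aligned}
n_i&=\frac1E\sum_e\big[g^t_{i,e}-\nabla f_i(\theta^t_{i,e})\big],\\
y_i&=\frac1E\sum_e\big[\nabla f_i(\theta^t_{i,e})-\nabla f_i(\theta^t)+\lambda(\tilde g^t_{i,e}-g^t_{i,e})\big].
\end{aligned}
$$

The summands of $n_i$ are martingale differences, and the clients are conditionally independent. Thus $\frac1K\sum_in_i$ has conditional mean zero and variance at most $\Gamma/(KE)$.

By (7), $|y|_t\le B$. So $b_t=\frac1K\sum_i\mathbb E_ty_i$ has norm at most $B$. The conditional variance of $\frac1K\sum_iy_i$ is

$$\frac1{K^2}\sum_i\big(\mathbb E_t\|y_i\|^2-\|\mathbb E_ty_i\|^2\big)\le\frac{B^2-\|b_t\|^2}{K}.$$

Add the two standard deviations and use $(x+y)^2\le\frac K{K-1}x^2+Ky^2$. This gives $\sigma_t^2\le\Gamma'+B^2-\|b_t\|^2$. Multiplying by $s$ and using $\|b_t\|\le B$ finishes the proof. ∎

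Set $\theta^{-1}=\theta^0$, $v_t=\theta^{t+1}-\theta^t$, $w_t=v_t-v_{t-1}$ and $\mu=\gamma/(1-\gamma)$. Then $r=1+2\mu$ and $1+\mu=1/(1-\gamma)$. The server update becomes

$$p_t=-v_t-\mu w_t=-v_{t-1}-(1+\mu)w_t.\tag{8}$$

The second form shows that

$$\mathbb E_t\|w_t\|^2=\|\mathbb E_tw_t\|^2+(1-\gamma)^2\sigma_t^2.\tag{9}$$

Expanding the squared norm of the first form gives

$$N_t:=(1+\mu)\|v_t\|^2-\mu\|v_{t-1}\|^2=\|p_t\|^2-\mu(1+\mu)\|w_t\|^2.\tag{10}$$

**Lemma 2:** Let $0\le\alpha\le2\mu$, $\tau=(1+\alpha)\kappa$ and

$$V_t=2\big(F(\theta^t)-F^*\big)+\alpha\langle\nabla_t,v_{t-1}\rangle+\tau\mu\|v_{t-1}\|^2 .$$

Then $V_0\le2D$, $V_t\ge0$, and

$$V_{t+1}-V_t\le-2\langle\nabla_t,p_t\rangle-(2\mu-\alpha)\langle\nabla_t,w_t\rangle+\tau N_t.\tag{11}$$

*Proof:* The first claim holds because $v_{-1}=0$. Smoothness gives $2(F(\theta^t)-F^*)\ge\|\nabla_t\|^2/\kappa$. Hence $V_t\ge(\tau\mu-\alpha^2\kappa/4)\|v_{t-1}\|^2$, which is nonnegative since $\alpha^2\kappa\le\alpha\tau\le2\mu\tau$.

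Smoothness also gives

$$F(\theta^{t+1})-F(\theta^t)\le\langle\nabla_t,v_t\rangle+\tfrac\kappa2\|v_t\|^2,\qquad\langle\nabla_{t+1}-\nabla_t,v_t\rangle\le\kappa\|v_t\|^2 .$$

Therefore $V_{t+1}-V_t\le2\langle\nabla_t,v_t\rangle+\alpha\langle\nabla_t,w_t\rangle+\tau N_t$. Substituting $v_t=-p_t-\mu w_t$ gives (11). ∎

*Proof of Theorem 1:* Choose $\alpha=\min\{r,1/\kappa\}-1$, which is nonnegative because $\kappa\le1$. Then $\tau=\min\{r\kappa,1\}$ and $2\mu-\alpha=(r-1/\kappa)_+$. Since $\tau\le1$,

$$-2\langle\nabla_t,\nabla_t+b_t\rangle+\tau\|\nabla_t+b_t\|^2\le-\|\nabla_t\|^2+\|b_t\|^2 .$$

Write $\bar w_t=\mathbb E_tw_t$. Using (9)–(11) and $\mu(1+\mu)(1-\gamma)^2=\gamma$, we obtain

$$
\begin{aligned}
\mathbb E_tV_{t+1}-V_t\le{}&-\|\nabla_t\|^2+\|b_t\|^2+\tau(1-\gamma)\sigma_t^2\\
&-(r-1/\kappa)_+\langle\nabla_t,\bar w_t\rangle-\tau\mu(1+\mu)\|\bar w_t\|^2 .
\end{aligned}
$$

If $r\kappa\le1$, the second line is nonpositive. Otherwise $\tau=1$. Since $4\mu(1+\mu)=r^2-1$, completing the square bounds that line by

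$$\frac{(r-1/\kappa)^2}{r^2-1}\|\nabla_t\|^2=(1-1/\Phi)\|\nabla_t\|^2 .$$

In both cases Lemma 1 yields

$$\mathbb E_tV_{t+1}-V_t\le-\|\nabla_t\|^2/\Phi+B^2+\tau(1-\gamma)\Gamma'.\tag{12}$$

Take expectations, sum over $t<T$ and multiply by $\Phi/T$. Finally, $\Phi\tau\le r\kappa$ by (4), and $r(1-\gamma)=1+\gamma$. This proves (5). ∎

*Proof of Corollary 1:* Split each local direction into its noise, the term $\nabla f_i(\theta^t)$, the change in $\nabla f_i$, and the SAM correction. This gives

$$X_e\le Y_e+\eta_lL_b\sum_{j<e}X_j,\qquad Y_e=\eta_l\big[\sqrt{e\Gamma}+e(\zeta+\|\nabla_t\|+\lambda L_b\phi)\big].$$

The sequence $Y_e$ is nondecreasing and $\eta_lL_b(E-1)\le1/2$. By induction, $X_e\le2Y_e$ for $e<E$. Since $\frac1E\sum_e\sqrt e\le\sqrt{(E-1)/2}$, Lemma 1 and (12) hold in round $t$ with $B$ replaced by $B_\zeta+\eta_lL_b(E-1)\|\nabla_t\|$.

Put $A=2\Phi D/T+(1+\gamma)\kappa\Gamma'$. Summing (12) and applying Minkowski's inequality gives

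$$\mathcal G_T\le A+\big(\sqrt\Phi B_\zeta+\chi\sqrt{\mathcal G_T}\big)^2 .$$

Hence $(1-\chi)\sqrt{\mathcal G_T}\le(A+\Phi B_\zeta^2)^{1/2}$. ∎

## Appendix B: Proof of Theorem 2

It suffices to prove the result with $1-O(\varepsilon)$ in place of $1-\varepsilon$, for $\varepsilon\le1/10$.

*Step 1: A reference trajectory.* Write $\theta=(x,z)\in\mathbb C\times\mathbb R$ and

$$F_0(x,z)=\tfrac\kappa2|x|^2+\tfrac{\kappa_0}2z^2,\qquad0<\kappa_0\le\kappa .$$

Let $\bar\theta^t=(\bar x_t,\bar z_t)$ solve (8) from rest with

$$p_t=\nabla F_0(\bar\theta^t)+q_t,\qquad q_t=(\exp(\mathrm i\omega t),0).$$

A coordinate with curvature $k\in(0,1]$ has characteristic polynomial $X^2-(1+\gamma-(1-\gamma)k)X+\gamma$. Its roots lie in the open unit disk, so the recursion has a summable impulse response. In particular, $\bar\theta^t$ is bounded.

Put $s=1-\cos\omega$. Substitution in (8) shows that $a\exp(\mathrm i\omega t)$ solves the $x$-recursion when $(rs-\kappa-\mathrm i\sin\omega)a=1$. Hence $\bar x_t-a\exp(\mathrm i\omega t)\to0$, and

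$$|a|^{-2}=\kappa^2-2(r\kappa-1)s+(r^2-1)s^2.\tag{13}$$

If $r\kappa\le1$, choose $\omega=0$, $\kappa_0=\kappa$ and $\bar\theta^0=(a,0)$. The trajectory is constant, with $\|\nabla F_0\|^2=1=\Phi$.

If $r\kappa>1$, then $\gamma>0$, and (13) attains its minimum $\kappa^2/\Phi$ at $s=(r\kappa-1)/(r^2-1)\in(0,1/2)$. Choose $\omega\in2\pi\mathbb Q$ with $\kappa^2|a|^2>(1-\varepsilon)\Phi$. Take $\bar x_0=0$, $\bar z_0>0$ and $\kappa_0=(1-\sqrt\gamma)/(1+\sqrt\gamma)\le1/r$. Then

$$\bar z_t=\bar z_0\big[1+(1-\sqrt\gamma)t\big]\gamma^{t/2},$$

which decreases strictly to zero. The $x$-part of the squared gradient exceeds $(1-\varepsilon)\Phi$ for all but finitely many $t$. For large $\bar z_0$, the $z$-part does so at the remaining times.

In both cases,

$$\inf_t\|\nabla F_0(\bar\theta^t)\|^2\ge(1-\varepsilon)\Phi.\tag{14}$$

*Step 2: The clients.* Choose $\psi\in C_c^\infty(\mathbb R)$ with $|\psi''|\le1+2\varepsilon$ such that, for $|y|\le\varepsilon$,

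$$\psi'(y)=1+y\ \text{ in case (a)},\qquad\psi'(y)=\sqrt{1-2y}\ \text{ in case (b)}.$$

Fix a smooth $\nu:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. The points $a\exp(\mathrm i\omega t)$ form a finite set, whose elements we call vertices. Choose $d\in(0,1]$ so that distinct vertices are at least $2d$ apart.

For a small $\rho>0$, choose $t_0$ with $|\bar x_t-a\exp(\mathrm i\omega t)|\le\varepsilon\rho/2$ for all $t\ge t_0$. Then enlarge $\bar z_0$ so that $\bar z_t-\bar z_{t+1}\ge2$ for $t<t_0$. For the constant trajectory, take $t_0=0$ and keep $\bar z_0=0$.

Let $h$ be the sum of the following functions. For each $t<t_0$, include

$$\rho^2\psi\big(\langle q_t,\theta-\bar\theta^t\rangle/\rho\big)\,\nu(z-\bar z_t).$$

For each vertex $x_*$, with $q_*=(x_*/a,0)$, include

$$\rho^2\psi\big(\langle q_*,\theta-(x_*,0)\rangle/\rho\big)\,\nu(|x-x_*|/d)\,\nu\big((z-\bar z_{t_0})_+\big).$$

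These functions are smooth and have disjoint supports. The product rule gives $\|\nabla^2h\|\le1+2\varepsilon+O(\rho)$, with a constant depending only on $\psi,\nu,d$. We may therefore fix $\rho\le d$ before choosing $t_0$ and $\bar z_0$, so that $\|\nabla^2h\|\le1+3\varepsilon$.

On the ball $U_t$ of radius $\varepsilon\rho/2$ around $\bar\theta^t$, the relevant cutoffs equal one and the argument of $\psi$ lies in $[-\varepsilon,\varepsilon]$. There,

$$\nabla h=\rho\psi'q_t,\qquad\nabla^2h=\psi''q_tq_t^\top.\tag{15}$$

Take the two noise-free clients $f_\pm=F_0\pm\Lambda h$ and start at $\theta^0=\bar\theta^0$. Then $F=F_0$, and we may set $L_b=\kappa+(1+3\varepsilon)\Lambda$. Choose $\eta_g=1/(\eta_lE)$ with

$$\text{(a)}\ \ \phi=\frac1{\lambda\Lambda},\ \ \eta_l=\Lambda^{-3};\qquad\text{(b)}\ \ \phi=0,\ \ \eta_l=\frac2{(E-1)\rho\Lambda^2}.$$

*Step 3: The clients reproduce the forcing.* Let $\Lambda\to\infty$. All implied constants below are independent of $t$ and $\Lambda$. Suppose $\|\theta^t-\bar\theta^t\|\le\varepsilon\rho/4$. Local directions have size $O(\Lambda)$. Hence every point queried in round $t$ is within $O(1/\Lambda)$ of $\theta^t$ and lies in $U_t$.

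In case (a), (15) gives $u^t_{\pm,e}=\pm q_t+O(1/\Lambda)$, and $\psi''=1$. Thus

$$\lambda(\tilde g^t_{\pm,e}-g^t_{\pm,e})=\Lambda^{-1}\big(\nabla^2F_0\pm\Lambda q_tq_t^\top\big)u^t_{\pm,e}=q_t+O(1/\Lambda).$$

Local movement changes the unperturbed gradients by $O(\eta_l\Lambda^2)=O(1/\Lambda)$.

In case (b), evaluate $\psi'$ and $\psi''$ at the argument corresponding to $\theta^t$. Then $\theta^t_{\pm,e}-\theta^t=\mp e\eta_l\Lambda\rho\psi'q_t+O(\Lambda^{-2})$. Taylor's formula and $\psi'\psi''=-1$ give

$$\nabla f_\pm(\theta^t_{\pm,e})-\nabla f_\pm(\theta^t)=e\eta_l\Lambda^2\rho\,q_t+O(1/\Lambda).$$

The average of the right side over $e$ is $q_t+O(1/\Lambda)$.

In both cases $p_t=\nabla F_0(\theta^t)+q_t+O(1/\Lambda)$. The impulse response in Step 1 is summable. For large $\Lambda$, induction on $t$ therefore gives $\sup_t\|\theta^t-\bar\theta^t\|=O(1/\Lambda)$ and preserves the hypothesis of this step. By (14),

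$$\inf_t\|\nabla F(\theta^t)\|^2\ge(1-\varepsilon)\Phi-O(1/\Lambda).$$

Assumption 3 holds with $\sqrt\Omega=(1+\varepsilon)\rho\Lambda+O(1)$. In both cases this gives

$$0<B\le(1+\varepsilon)(1+3\varepsilon)+O(1/\Lambda),$$

and in case (a) also $\delta/(\lambda\phi)=O(1/\Lambda)$. Taking $\Lambda$ large proves the inequality.

Finally, replace each loss $f$ by $S^2f(\cdot/S)$, and multiply $\theta^0$ and $\phi$ by $S$. The iterates, the gradients, $\delta$ and $B$ all scale by $S$, while $L$ and $L_b$ are unchanged. This gives any prescribed radius in case (a). ∎

## Appendix C: Proof of Theorem 3

Define the gradient-norm penalty and the penalized loss by

$$R(\theta)=\frac{\lambda\phi}K\sum_i\mathbb E_\xi\|\nabla f_i(\theta;\xi)\|,\qquad H_t=F(\theta^t)-F^*+R(\theta^t).$$

Then $H_t\ge0$ and $H_{-1}=H_0\le D+\lambda\phi\sqrt\Omega$. Put $Q=B_2^2+\lambda\phi L_b\delta$.

**Lemma 3:** $\mathbb E_t\langle p_t,v_{t-1}\rangle\ge H_t-H_{t-1}-\frac12\|v_{t-1}\|^2-2Q$.

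*Proof:* Fix $i$ and $e$. Abbreviate $f=f_i(\cdot;\xi^t_{i,e})$, $u=u^t_{i,e}$ and $\ell=\|\theta^t_{i,e}-\theta^t\|$. By (7), the average of $\mathbb E_t\ell$ over $i,e$ is at most $\delta$. Integrating the Hessian along the perturbation gives

$$\|\tilde g^t_{i,e}-g^t_{i,e}-\phi\nabla^2f(\theta^t)u\|\le M\phi\ell+\tfrac12M\phi^2 .$$

Let $c_t$ be the average over $i,e$ of $\lambda\phi\,\mathbb E_t[\nabla^2f(\theta^t)u]$. The formula for $b_t$ in the proof of Lemma 1 then gives $\|b_t-c_t\|\le B_2$.

Next, $\langle u,g^t_{i,e}\rangle=\|g^t_{i,e}\|$ implies $\langle u,\nabla f(\theta^t)\rangle\ge\|\nabla f(\theta^t)\|-2L_b\ell$. Taylor's formula at $\theta^t$ yields

$$
\begin{aligned}
\|\nabla f(\theta^{t-1})\|&\ge\langle u,\nabla f(\theta^{t-1})\rangle\\
&\ge\|\nabla f(\theta^t)\|-2L_b\ell-\langle\nabla^2f(\theta^t)u,v_{t-1}\rangle-\tfrac M2\|v_{t-1}\|^2 .
\end{aligned}
$$

The mini-batch is independent of $\theta^{t-1}$ and $\theta^t$. Multiply by $\lambda\phi$, take $\mathbb E_t$ and average over $i,e$. Since $\lambda\phi M\le1/4$,

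$$\langle c_t,v_{t-1}\rangle\ge R(\theta^t)-R(\theta^{t-1})-2\lambda\phi L_b\delta-\tfrac18\|v_{t-1}\|^2 .$$

Young's inequality gives

$$\langle b_t-c_t,v_{t-1}\rangle\ge-2B_2^2-\tfrac18\|v_{t-1}\|^2 .$$

Smoothness with $\kappa\le1/2$ gives

$$\langle\nabla_t,v_{t-1}\rangle\ge F(\theta^t)-F(\theta^{t-1})-\tfrac14\|v_{t-1}\|^2 .$$

Adding the last three inequalities proves the lemma. ∎

*Proof of Theorem 3:* Taking the inner product of the second form of (8) with $v_{t-1}$ gives

$$N_t=(1+\mu)\|w_t\|^2-\|v_{t-1}\|^2-2\langle p_t,v_{t-1}\rangle .$$

By Lemma 3,

$$\mathbb E_tN_t\le(1+\mu)\mathbb E_t\|w_t\|^2+2(H_{t-1}-H_t)+4Q.\tag{16}$$

Apply Lemma 2 with $\alpha=2\mu$, so that $\tau=r\kappa\ge1$. Write $\tau N_t=N_t+(\tau-1)N_t$. Use (10) for the first part and (16) for the second:

$$
\begin{aligned}
\mathbb E_tV_{t+1}-V_t\le{}&-\|\nabla_t\|^2+\|b_t\|^2+\sigma_t^2-(1+\mu)(1+\mu-\tau)\mathbb E_t\|w_t\|^2\\
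&+(\tau-1)\big[2(H_{t-1}-H_t)+4Q\big].
\end{aligned}
$$

We have $\tau\le r/2<1+\mu$. By (9), the terms in $\sigma_t^2$ and $w_t$ sum to at most $\tau(1-\gamma)\sigma_t^2=(1+\gamma)\kappa\sigma_t^2$. Since $(1+\gamma)\kappa\le1$, Lemma 1 applies. Taking expectations and summing over $t<T$ gives

$$T\mathcal G_T\le2D+2(\tau-1)(D+\lambda\phi\sqrt\Omega)+T\big[B^2+(1+\gamma)\kappa\Gamma'+4(\tau-1)Q\big].$$

This implies (6). ∎

## Appendix D: Proof of Theorem 4

*(a)* Let $G>0$, $G'=G+2(1-\varepsilon)\lambda L\phi$, $\theta^0=0$ and

$$f_1(x)=\tfrac L2x^2+Gx,\qquad f_2(x)=-(1-2\varepsilon)\tfrac L2x^2-G'x .$$

At zero, the two directions in (1) are $G+\lambda L\phi$ and $-G'+(1-2\varepsilon)\lambda L\phi$. They sum to zero, so the server never moves. The global loss $F(x)=\frac{\varepsilon L}2x^2-(1-\varepsilon)\lambda L\phi x$ is bounded below and has the stated gradient.

*(b)* If $r\kappa\le3$, part (a) suffices. Otherwise, take the reference trajectory from Step 1 of Appendix B, with $\kappa/3$ in place of $\kappa$ and $\varepsilon=1/10$. Scale it by

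$$A=c_1\lambda\phi\min\{L,M\phi\},$$

where the absolute constant $c_1$ is chosen below. The scaled trajectory has forcing $Aq_t$. It is bounded, and its points are distinct because $\bar z_t$ decreases strictly. By (4) and (14),

$$\inf_t\|\nabla F_0(\bar\theta^t)\|^2\ge A^2r\kappa/12.\tag{17}$$

Add coordinates $y,y_0,\dots,y_{T-1}$, all zero along the trajectory. Let $\mathbf e_t$ be the unit vector of $y_t$. Define two clients by

$$f_1=3F_0+Gy,\qquad f_2=-Gy .$$

Both are $L$-smooth with constant Hessians. Client 2 has no SAM correction. The correction $o_t=\lambda(\tilde g-g)$ of client 1 at $\bar\theta^t$ satisfies $\|o_t\|\le3\lambda\phi L\|\nabla F_0(\bar\theta^t)\|/G$. Choose $G$, independently of $T$, so that $\|o_t\|\le A$ for all $t$.

For a small $\epsilon>0$ and each $t<T$, put

$$\tilde\theta^t=\bar\theta^t+\phi\mathbf e_t,\qquad k_t=\frac{3Aq_t-o_t-(1-\lambda)\epsilon\mathbf e_t}{\lambda}.$$

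Then $\|k_t\|\le5A/\lambda$. With $\nu$ as in Appendix B, the third client is

$$f_3(\theta)=\sum_{t<T}\langle k_t,\theta-\tilde\theta^t\rangle\,\nu\Big(\frac{2\|\theta-\tilde\theta^t\|}\phi\Big)+\epsilon\sum_{t<T}y_t\,\nu\Big(\frac{\|\theta-\bar\theta^t\|}\rho\Big).$$

Here $2\rho$ is smaller than $\phi$ and than every distance between two of $\bar\theta^0,\dots,\bar\theta^{T-1}$. The points $\tilde\theta^t$ are at least $\sqrt2\phi$ apart and at least $\phi$ from the trajectory. Hence all $2T$ summands have disjoint supports.

The second and third derivatives of a summand in the first sum have operator norms at most $C_1\|k_t\|/\phi$ and $C_1\|k_t\|/\phi^2$. The constant $C_1\ge1$ depends only on $\nu$. With $c_1=1/(5C_1)$, these bounds are at most $L$ and $M$. The second sum satisfies the same bounds once $\epsilon$ is small. Assumptions 1 and 4 therefore hold with $L_b=L$.

For small $\epsilon$ we also have $|f_3|\le L\phi^2$. Since the reference trajectory is bounded, $D$ and a bound $\Omega$ on the squared client gradients along it can be chosen independently of $T$.

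At $\bar\theta^t$, client 3 has gradient $\epsilon\mathbf e_t$. Its perturbed point is therefore $\tilde\theta^t$, where its gradient is $k_t$. The three client directions sum to

$$3\nabla F_0(\bar\theta^t)+o_t+(1-\lambda)\epsilon\mathbf e_t+\lambda k_t=3\big(\nabla F_0(\bar\theta^t)+Aq_t\big).$$

By induction, FedASAM started at $\bar\theta^0$ follows the reference trajectory for $T$ rounds. Moreover, $\nabla F(\bar\theta^t)=\nabla F_0(\bar\theta^t)+\epsilon\mathbf e_t/3$, and these two terms are orthogonal. Hence (17) gives

$$\min_{t<T}\|\nabla F(\theta^t)\|^2\ge\frac{c_1^2}{12}\,r\kappa\,\lambda^2\phi^2\min\{L,M\phi\}^2 .$$

Use whichever of this instance and the instance in (a), with $\varepsilon=1/2$, gives the larger bound. This proves (b). ∎
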